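# Non-additivity and non-convexity of the quantum capacity of random channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Earlier violations of additivity and convexity of the quantum capacity rely on specially designed channels. We obtain both from independent Haar-random channels of suitable dimensions. Fix $1/2<t<1$. The first channel has output dimension $b$, a large power of two, environment dimension $k\ge b^K$ for a constant $K=K(t)$, and input dimension $\lfloor tbk\rfloor$. We prove that its regularized quantum capacity is typically at most $(t-c)\log b$ for a constant $c>0$. The second channel has a qubit input and equal, sufficiently large, output and environment dimensions. A block of $O(\log^2k)$ copies of it has bounded capacity, yet raises the capacity of the first channel by $\Omega(\log b)$. It follows that the two channels themselves violate additivity. If classical channels are added to give the first channel and the block a common input, their flagged mixture violates convexity by $\Omega(\log b)$.

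## I. Introduction

The capacity of a classical channel is additive under parallel use and convex under mixing. Smith and Yard showed that the quantum capacity has neither property [1]. The private capacity is also non-additive [2,3], and Elkouss and Strelchuk proved that it is non-convex [4]. Their paper ends by asking how typical these effects are for two channels chosen at random.

Many examples of non-additivity have been found since. The platypus channels are superadditive with a wide range of partners [5]. A fixed qutrit channel activates every channel with zero quantum and positive private capacity [6]. The low-noise depolarizing channel is superadditive with amplitude damping [7]. In each case at least one channel has special structure.

Random channels do violate additivity of the Holevo information [8,9]. These results, however, pair a channel with its complex conjugate, and they concern a single-letter quantity. To violate additivity of a capacity, one needs an upper bound valid for arbitrarily many uses of the same random channel. Bounds of that kind are known for output entropies [10], but they are far too weak when the input occupies a constant fraction $t$ of the joint output and environment space.

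We work in that regime, with an environment much larger than the output. Our main step is a converse bound which places the quantum capacity a constant fraction below the rate achievable with a 50% erasure channel. We then replace the erasure channel by copies of a second random channel. This answers the question of [4] for the quantum capacity in the range of dimensions specified below. For non-convexity, the second channel is used in a block and the inputs are padded with classical channels.

The erasure-assisted rate comes from [1,11]. The idea that a channel with zero coherent information and positive variance can replace the erasure channel is due to Bhalerao *et al.* [7], who build on second-order coding results (see [12]). The converse bound is new.

## II. Communication task and random channels

Logarithms are natural, $\pi$ denotes a maximally mixed state, and $I(R\rangle B)=-H(R|B)$ is the coherent information. A channel with isometry $V:A\to BE$ has quantum capacity [13]
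$$\mathcal Q(\mathcal N)=\sup_n\frac1n\max_{\rho_{A^n}}\,[H(B^n)-H(E^n)].$$
The coherent information of any input on $RA$, pure or mixed, is a lower bound on $\mathcal Q$. Forward classical communication does not change $\mathcal Q$ [14]. We write $\Delta_a$ for the completely dephasing channel in dimension $a$.

A *random channel of shape* $(a,b,k)$ has a Haar-distributed isometry with $|A|=a$, $|B|=b$ and $|E|=k$.

**Theorem.** Fix $t\in(1/2,1)$ and $p\in(0,1)$. There are constants $c,K>0$ depending on $t$, and $C>0$ depending on $t,p$, with the following property. Let $b$ be a sufficiently large power of two, and let
$$k\ge b^K,\qquad a=\lfloor tbk\rfloor,\qquad m=\lceil C\log^2k\rceil .$$
Let $d$ be sufficiently large in terms of these parameters. Draw $\mathcal N$ of shape $(a,b,k)$ and $\mathcal M$ of shape $(2,d,d)$ independently. With probability $1-O(1/\log b)$:

1. $\mathcal Q(\mathcal N)\le(t-2c)\log b$ and $\mathcal Q(\mathcal M^{\otimes m})\le1$.
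2. Additivity fails:
$$\mathcal Q(\mathcal N\otimes\mathcal M^{\otimes m})\ge \mathcal Q(\mathcal N)+\mathcal Q(\mathcal M^{\otimes m})+c\log b,\tag{1}$$
$$\mathcal Q(\mathcal N\otimes\mathcal M)\ge \mathcal Q(\mathcal N)+\mathcal Q(\mathcal M)+\frac cm\log b.\tag{2}$$
3. Let $\mathcal N_1=\mathcal N\otimes\Delta_{2^m}$ and $\mathcal N_2=\Delta_a\otimes\mathcal M^{\otimes m}$, with their outputs placed in orthogonal subspaces. Convexity fails:
$$\mathcal Q(p\mathcal N_1+(1-p)\mathcal N_2)\ge p\mathcal Q(\mathcal N_1)+(1-p)\mathcal Q(\mathcal N_2)+pc\log b.\tag{3}$$

Throughout, we put
$$L=\log b,\qquad s=1-t,\qquad P=VV^\dagger,\qquad Z=P-t\mathbb 1,$$
where $V$ is the isometry of $\mathcal N$. Constants in $O(\cdot)$ depend only on $t$. A term $o(1)$ vanishes as $b\to\infty$, uniformly in $k$, the block length and the input state.

We need two properties of $\mathcal N$. For an operator $X$ on $BE$, let $X^\Gamma$ be its partial transpose on $E$, and define the seminorm
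$$\|X\|_*=\sup\|\Omega^{1/2}X\Omega^{1/2}\|_2 .$$
Identities on the remaining factors are implicit. The supremum runs over finite-dimensional systems $G$ and operators $\Omega\ge0$ on $EG$ with $\|\Omega\|_2\le1$ and $\|\mathrm{tr}_E\Omega\|_2^2\le k/b$.

**Lemma 1.** With probability $1-O(1/L)$, both $\|Z\|_*\le L$ and $\|Z^\Gamma\|\le L$.

We also need the fluctuations of coherent information. Given a pure state $\psi_{XYY'}$, measure the observable $\psi_Y$ on $Y$ and the observable $\psi_{Y'}$ on $Y'$. Call the outcomes $\lambda$ and $\mu$, and put $h_{X\rangle Y}=\log(\mu/\lambda)$. Then
$$\mathbb E\,h_{X\rangle Y}=I(X\rangle Y),\qquad h_{X\rangle Y'}=-h_{X\rangle Y}.$$
For a tensor product of states, $h$ is a sum of independent variables.

An *$\alpha$-test for $X|Y$* is a projector $S$ on $XY$ with $\mathrm{tr}_XS\le\alpha\mathbb 1_Y$. A subscript on a possibly unnormalized vector denotes its marginal.

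**Lemma 2.** Let $r$ be real and $f=\Pr[h_{X\rangle Y}\ge r]$.

(a) Every $\alpha$-test satisfies $(S\psi)_{XY'}\le\alpha\,\mathbb 1_X\otimes\psi_{Y'}$.

(b) For every $\epsilon>0$ there is a $(12e^{-r}/\epsilon^2)$-test with $\|S\psi\|^2\ge f-2\epsilon$.

(c) $\Pr[h_{X\rangle Y}\ge\log|X|+x]\le14e^{-x/3}$.

(d) Local operations and classical communication from $X$ to $Y$ produce a state whose fidelity with a $D$-dimensional maximally entangled state is at least $f-\zeta$. Here $\zeta$ depends only on $r-\log D$ and vanishes as $r-\log D\to\infty$.

**Lemma 3.** As $d\to\infty$, the following hold in probability. The capacity $\mathcal Q(\mathcal M)$ tends to zero. For a maximally entangled input to $\mathcal M$, the law of $h_{R\rangle B}$ converges weakly to a fixed law that is bounded, symmetric about zero, and of positive variance.

Lemmas 1–3 are proved in the Supplemental Material.

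## III. Converse bound

**Proposition.** There are $c_0,K>0$, depending only on $t$, such that for every sufficiently large power of two $b$ and every $k\ge b^K$, the condition $\|Z\|_*\le L$ implies
$$\mathcal Q(\mathcal N)\le(t-c_0)L.\tag{4}$$

Assume from now on that $\|Z\|_*\le L$ and $K\ge4$. We first show that a typical channel use adds at most about $2tL$ to the mutual information between the reference and Bob. We then show that a use which nearly attains this value leaks information to the environment. A code of rate close to $tL$ would have to nearly attain the value without the leak.

### A. The environment of a code

For a state on $EG$, let $\delta(E|G)$ be the smallest rejection probability of a $(k/b)$-test for $E|G$.

**Lemma 4.** Every state on $E_1\cdots E_n$ satisfies
$$\frac1n\sum_j\delta(E_j|E_{\ne j})\le\frac{4H(E^n)}{n\log k}+o(1).$$

*Proof.* Purify the state with $Y$ and put $f_j=\Pr[h_{E_j\rangle Y}\ge\frac12\log k]$. Apply Lemma 2(b) to $h_{E_j\rangle E_{\neq j}}=-h_{E_j\rangle Y}$, with $r=-\frac12\log k$ and $\epsilon^2=12/b$. Since $b\sqrt k\le k/b$, we get $\delta(E_j|E_{\ne j})\le f_j+o(1)$.

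We bound $\sum_j f_j$ by the random access code argument [15]. Let $D=\lceil k^{1/4}\rceil$. On each $E_j$, perform the sender's operation from Lemma 2(d), and measure the resulting $D$-dimensional system in an independent Haar-random basis. Let $x_j$ be the outcome, and let $M$ collect all classical messages and bases.

For any one $j$, the holder of $YM$ can guess $x_j$ with probability at least $f_j-o(1)$, by finishing the protocol and measuring in the conjugate basis. Fano's inequality gives
$$H(x^n|YM)\le\sum_j(1-f_j+o(1))\log D+n\log2 .$$
For any state $\rho$ of the measured systems, the mean collision probability of the outcomes is
$$\mathrm{tr}\Big[\rho^{\otimes2}\bigotimes_j\frac{\mathbb 1+\mathrm{SWAP}_j}{D+1}\Big]\le(2/D)^n.$$
Hence $H(x^n|M)\ge n\log(D/2)$. Also $I(x^n;Y|M)\le H(Y)=H(E^n)$. Together these give
$$\sum_j(f_j-o(1))\log D\le H(E^n)+2n\log2.\qquad\blacksquare$$

### B. One channel use

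In this subsection, $\psi_{FBEGN}$ is any pure state with $P\psi=\psi$, and the systems $F,G,N$ have arbitrary finite dimensions. Put
$$\delta=\delta(E|G),\qquad i=1+I(B\rangle F)/L,\qquad f(\theta)=\Pr[h_{B\rangle F}\ge\theta L].$$

**Lemma 5.** If $S$ is an $\alpha$-test and $S'$ an $\alpha'$-test for $B|F$, then
$$|\langle\psi|S'ZS|\psi\rangle|\le L(\alpha\alpha')^{1/4}+2\sqrt\delta .$$

*Proof.* Let $T$ be a test attaining $\delta$. It commutes with $S$ and $S'$, and $\|Z\|\le1$. Replacing $Z$ by $TZT$ therefore costs at most $2\sqrt\delta$.

Regard $S\psi$ and $S'\psi$ as matrices $U$ and $U'$, with rows indexed by $BEGN$ and columns by $F$. Put $\omega=\psi_{EGN}$. Lemma 2(a) gives $UU^\dagger\le\alpha\mathbb 1_B\otimes\omega$. Taking inverses on the support,
$$\|\omega^{-1/4}U\|_4^4=\mathrm{tr}[UU^\dagger\omega^{-1/2}UU^\dagger\omega^{-1/2}]\le\alpha,$$
and likewise for $U'$. By Hölder's inequality,
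$$|\mathrm{tr}[TZT\,UU'^\dagger]|\le(\alpha\alpha')^{1/4}\|\omega^{1/4}TZT\omega^{1/4}\|_2=(\alpha\alpha')^{1/4}\|\Omega^{1/2}Z\Omega^{1/2}\|_2,$$
where $\Omega=T\sqrt\omega\,T$.

Clearly $\|\Omega\|_2\le1$. For an operator $Y$ on $GN$,
$$|\mathrm{tr}[(\mathbb 1_E\otimes Y)\Omega]|\le\|T(\mathbb 1_E\otimes Y)\|_2\le\sqrt{k/b}\,\|Y\|_2 .$$
Thus $\|\mathrm{tr}_E\Omega\|_2^2\le k/b$, and the bound $\|Z\|_*\le L$ applies. ∎

**Lemma 6.** We have $i\le2t+O(\delta^{1/4})+o(1)$. Moreover, for every $\beta\in(0,1)$ there is $\epsilon>0$ such that, for large $b$, the conditions $\delta\le\epsilon$ and $i\ge2t-\epsilon$ imply $f(1-\beta)\ge t-\beta$.

*Proof.* Write $\xi$ for any error of size $O(\delta^{1/4})+o(1)$, and let $\eta=L^{-1/2}$. Lemma 2(b) provides $(12L^2b^{-\theta})$-tests $S_\theta$ with
$$q_\theta:=\|S_\theta\psi\|^2\ge f(\theta)-2/L.$$

Suppose that $\theta\ge\eta$ and $\theta+\theta'\ge\eta$. By Lemma 5, the expectations of $S_\theta ZS_\theta$ and $S_{\theta'}ZS_\theta$ have modulus at most $2\sqrt\delta+o(1)$. Since $Z^2=(1-2t)Z+ts$, we obtain $\|ZS_\theta\psi\|\le\sqrt{tsq_\theta}+\xi$. Since $Z\psi=s\psi$,
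$$sq_\theta=\langle\psi|ZS_\theta|\psi\rangle\le\|(\mathbb 1-S_{\theta'})\psi\|\,\|ZS_\theta\psi\|+\xi\le\sqrt{t(1-q_{\theta'})\cdot sq_\theta}+\xi .$$
The arithmetic–geometric mean inequality gives
$$sf(\theta)+tf(\theta')\le t+\xi.\tag{5}$$

Taking $\theta'=\theta$ shows that $f(\theta)\le t+\xi$ for $\theta\ge\eta$. By Lemma 2(c), $i\le\int_{-1}^1f+o(1)$. Using (5) with $\theta'=\eta-\theta$ on the negative half of this integral yields
$$i\le1+\Big(1-\frac st\Big)\int_0^1f(\theta)\,d\theta+\xi\le2t+\xi.\tag{6}$$
The last step uses $t>s$.

If $i\ge2t-\epsilon$, then (6) forces $\int_0^1f\ge t-O(\epsilon)-\xi$. The function $f$ is non-increasing and is at most $t+\xi$ on $[\eta,1]$. Hence $\beta\,(t-f(1-\beta))\le O(\epsilon)+\xi$, which proves the second claim. ∎

**Lemma 7.** There is $\epsilon_0=\epsilon_0(t)>0$ such that, for large $b$, the conditions $\delta\le\epsilon_0$ and $i\ge2t-\epsilon_0$ imply $I(F;E|G)\ge sL$.

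*Proof.* We show that the holders of $F$ and $BE$ can extract almost $L$ units of entanglement with little communication. Fix a small $\beta>0$, and choose $\epsilon_0\le\beta^2$ so that Lemma 6 gives $f(1-\beta)\ge t-\beta$.

*Locating the entanglement.* Let $u$ be the normalization of $S_{1-\beta}\psi$. Then $|\langle u|\psi\rangle|^2\ge t-\beta-o(1)$, and Lemma 2(a) gives
$$u_{BEGN}\le O(L^2b^{\beta-1})\,\mathbb 1_B\otimes\psi_{EGN}.$$
By the decoupling theorem, stated in Section B of the Supplemental Material, there is a factorization $B=B'B''$ with $b^\beta\le|B''|\le2b^\beta$ such that
$$\|u_{B'EGN}-\pi_{B'}\otimes u_{EGN}\|_1=O(Lb^{-\beta/2}).$$
Enlarge $F$ if necessary. Uhlmann's theorem gives a unitary $J:B''F\to\bar B'F'$ after which $B'\bar B'$ is maximally entangled in $u$, up to $o(1)$.

Let $\Phi$ be the projector onto that maximally entangled state, pulled back to $BF$ by $J$. Then $\mathrm{tr}_B\Phi=(|B''|/|B'|)\mathbb 1$, so $\Phi$ is a $4b^{2\beta-1}$-test. The vector $v=\Phi\psi$ has squared norm $q\ge t-\beta-o(1)$. Lemma 5 gives $\|Pv\|^2\le tq+2\beta+o(1)$. As $\langle\psi|P|v\rangle=q$,
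$$\|Pv-t\psi\|^2\le t(t-q)+2\beta+o(1)=O(\beta).\tag{7}$$

*Amplifying it.* We use one step of amplitude amplification [16]. Choose a phase $z$ with $t|z-1|^2=1$, so that $z+t(z-1)^2=0$. Define the unitaries
$$U_1=\mathbb 1+(z-1)\Phi,\qquad U_2=\mathbb 1+(z-1)P.$$
Then
$$U_2U_1\psi=(z-1)v+(z-1)^2(Pv-t\psi).$$
By (7), this vector lies within $O(\sqrt\beta)$ of the range of $\Phi$.

*Counting the communication.* The unitary $U_2$ is local to $BE$. To approximate $U_1$, send $B''$ to the holder of $F$, apply $J$, and test random stabilizers, as in [17].

Specifically, choose $l=\lceil\beta L\rceil$ independent uniformly random Pauli operators $W$ on $B'$. Let $\Phi'$ project onto the joint $+1$ eigenspace of the operators $W\otimes\bar W$. Then $\Phi'\ge\Phi$ and $\mathbb E\Phi'=\Phi+2^{-l}(\mathbb 1-\Phi)$, so some choice has $\|(\Phi'-\Phi)\psi\|^2\le2^{-l}$.

Each stabilizer can be measured coherently by passing one control qubit between the parties. Thus $\mathbb 1+(z-1)\Phi'$ can be implemented with $2l$ qubits of communication: measure, apply the phase, and uncompute. Afterwards undo $J$, return $B''$, and apply $U_2$. Finally, send $B''$ again and apply $J$.

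The parties have exchanged $O(\beta L)$ qubits, and $B'\bar B'$ is within $O(\sqrt\beta)$ of a maximally entangled state. By strong subadditivity and continuity of entropy, the final state satisfies
$$I(\bar B';B'|G)\ge2I(B'\rangle\bar B')\ge(2-O(\sqrt\beta))L.$$
Local unitaries preserve the conditional mutual information between the parties, and each transmitted qubit changes it by at most $2\log2$. Therefore the original state satisfies
$$I(F;BE|G)\ge(2-O(\sqrt\beta))L.$$

On the other hand, Lemma 6 with $FN$ in place of $F$ gives
$$I(F;B|EG)\le L+H(B|EG)=L+I(B\rangle FN)\le(2t+O(\sqrt\beta))L.$$
Subtracting, $I(F;E|G)\ge(2s-O(\sqrt\beta))L$. This is at least $sL$ for small enough $\beta$. ∎

### C. Many channel uses

*Proof of the Proposition.* Choose reciprocals of integers $\sigma\le\min\{\epsilon_0/50,1/4\}$ and $\tau\le s\sigma/10$. Suppose that (4) fails for some $c_0<t$. Then some pure input yields a state $\psi_{RB^nE^n}$ with
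$$I(R;B^n)-I(R;E^n)=2[H(B^n)-H(E^n)]\ge2(t-c_0)nL.\tag{8}$$
By taking tensor powers, we may assume that $\sigma n$ and $\tau n$ are integers. Note that $H(E^n)\le nL\le(n/K)\log k$.

For any ordering of the uses, put $i_j=1+I(B_j\rangle RB_{<j})/L$. The chain rule gives $I(R;B^n)\le L\sum_ji_j$. By Lemmas 4 and 6, $i_j\le2t+\xi_j$, where the $\xi_j\ge0$ have average $O(K^{-1/4})+o(1)$. Since $(2t-i_j)_+\le2t+\xi_j-i_j$, equation (8) implies
$$\sum_j(2t-i_j)_++\frac{I(R;E^n)}L\le\kappa n,\qquad\kappa=2c_0+O(K^{-1/4})+o(1).\tag{9}$$

Now order the uses uniformly at random. Independently, choose $u$ uniformly in $\{0,\dots,\tau n-1\}$ and $j$ uniformly among the last $\sigma n$ positions. We apply Lemma 7 to use $j$, with
$$F=RB_1\cdots B_u,\qquad G=E_1\cdots E_{j-1},$$
and with $N$ the remaining systems. We need three estimates.

First, given the first $u$ uses, the use in position $j$ has the same distribution as the use in position $u+1$. Hence (9) gives
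$$\mathbb E(2t-i)_+\le\kappa/\tau.$$

Second, $H(E_{\le j})\le(1/K+\sigma)n\log k$ and $j\ge n/2$. Given the set of the first $j$ uses, the last of them is uniformly distributed in that set. Lemma 4 gives
$$\mathbb E\,\delta(E_j|G)\le8(\sigma+1/K)+o(1).$$

Third, $I(F;E^n)\le I(R;E^n)+2\tau nL$. The chain rule and (9) give
$$\mathbb E\,I(F;E_j|G)\le(\kappa+2\tau)L/\sigma.$$

Take $c_0$ and $1/K$ sufficiently small in terms of $t$, and $b$ large. By Markov's inequality, each of the events
$$i<2t-\epsilon_0,\qquad\delta(E_j|G)>\epsilon_0,\qquad I(F;E_j|G)\ge sL$$
has probability at most $1/4$. Some choice avoids all three, contradicting Lemma 7. ∎

Set $c=c_0/2$. Part 1 of the Theorem follows from the Proposition and Lemmas 1 and 3, once $d$ is large in terms of $m$.

## IV. Non-additivity

Part 1 bounds the right-hand side of (1) from above. We now bound the left-hand side from below.

Take reference systems $R\simeq B$ and $F\simeq E$, and let $\psi_{RFBE}$ be the normalization of $P|\Phi\rangle_{RB}|\Phi\rangle_{FE}$, where $|\Phi\rangle$ is maximally entangled. This state is supported in the range of $P$, so Alice can produce it with one use of $\mathcal N$. Put
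$$I_0=I(R\rangle B)=H(B)-H(RB),\qquad I_1=I(R\rangle BF)=H(BF)-H(E).$$

Since $\psi_{BE}=P/a$, we have $H(B)\ge L-O(1)$. The fidelity of $\psi_{RB}$ with $|\Phi\rangle$ is at least $a/(bk)$, so $H(RB)\le2sL+O(1)$ by the quantum Fano inequality. The state $\psi_{BF}$ is $(P^\Gamma)^2/a$, so Lemma 1 gives $H(BF)\ge\log a-2\log(L+1)$. Consequently,
$$I_0\ge(2t-1)L-O(1),\qquad I_1\ge L-O(\log L),\qquad 0\le I_1-I_0\le2L.\tag{10}$$
Sending $F$ through a 50% erasure channel would achieve $(I_0+I_1)/2\ge(t-o(1))L$. We send it through $\mathcal M^{\otimes m}$ instead.

Let $\epsilon=pc_0/16$, choose an integer $\ell$ with $p^\ell\le\epsilon$, and put $D=k^\ell$. (The parameter $\ell$ is needed only in Section V.) Apply the Berry–Esseen theorem to the limit law in Lemma 3. If $C$ is large enough, a sum of at least $m$ independent variables with that law exceeds $2\log D$ with probability at least $1/2-\epsilon/2$. By weak convergence, for large $d$ and with probability at least $1-1/L$ over $\mathcal M$,
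$$\Pr[h\ge2\log D]\ge\tfrac12-\epsilon\quad\text{for each of }\mathcal M^{\otimes m},\mathcal M^{\otimes2m},\dots,\mathcal M^{\otimes\ell m},\tag{11}$$
where the inputs are maximally entangled.

By Lemma 2(d), Alice and Bob can use $\mathcal M^{\otimes m}$ to obtain a $D$-dimensional maximally entangled state with fidelity at least $1/2-\epsilon-o(1)$. They twirl it and teleport through it, and Bob adds noise if necessary. Using only forward classical communication, they thereby implement
$$X\mapsto wX+(1-w)\,\mathrm{tr}(X)\,\pi,\qquad w=\tfrac12-3\epsilon,\tag{12}$$
in dimension $D$.

Alice sends $F$ through (12). Forgetting which of the two branches occurred costs at most $\log2$ in coherent information. Hence, for large $b$,
$$\mathcal Q(\mathcal N\otimes\mathcal M^{\otimes m})\ge wI_1+(1-w)I_0-\log2\ge(t-6\epsilon-o(1))L\ge(t-c)L+1.$$
Comparing with Part 1 proves (1). Equation (2) follows from
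$$m\,\mathcal Q(\mathcal N\otimes\mathcal M)\ge\mathcal Q(\mathcal N\otimes\mathcal M^{\otimes m})+(m-1)\mathcal Q(\mathcal N).$$

## V. Non-convexity

Classical channels do not change the quantum capacity, so Part 1 gives
$$p\mathcal Q(\mathcal N_1)+(1-p)\mathcal Q(\mathcal N_2)\le p(t-2c)L+1.\tag{13}$$

The mixture has two input registers. On them it acts as the flagged channels
$$\mathcal A=p\,\mathcal N\oplus(1-p)\Delta_a,\qquad\mathcal H=p\,\Delta_{2^m}\oplus(1-p)\mathcal M^{\otimes m},$$
with a common flag.

Feed $\mathcal A$ the input of Section IV, and let $I_0',I_1'$ be the coherent informations without and with $F$. In the dephasing branch their sum is $H(B)-H(EF)+H(BF)-H(E)$, which vanishes by the symmetry between $B$ and $E$. Therefore
$$I_0'+I_1'=p(I_0+I_1),\qquad0\le I_1'-I_0'\le2L.$$

Next consider $\mathcal H^{\otimes\ell}$ with maximally entangled inputs. Bob and the environment both hold the flags, so the flag probabilities cancel in $h$. Each dephasing branch contributes zero. At least one branch is $\mathcal M^{\otimes m}$ with probability $1-p^\ell$, so (11) gives $\Pr[h\ge2\log D]\ge1/2-2\epsilon$. Thus $\mathcal H^{\otimes\ell}$ also implements (12).

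Take two blocks of $\ell$ uses of the mixture. In each block, Alice feeds the first registers the input of Section IV. She sends the resulting system $F^\ell$ through the second registers of the *other* block, whose flags are independent. Conditioned on all the flags, these two transmissions are in a product state, so their coherent informations add. For large $b$,
$$\begin{aligned}\mathcal Q(p\mathcal N_1+(1-p)\mathcal N_2)&\ge wI_1'+(1-w)I_0'-\frac{\log2}{\ell}\\&\ge(pt-6\epsilon-o(1))L\ \ge\ p(t-c)L+1.\end{aligned}$$
Comparing with (13) proves (3) and completes the proof of the Theorem. ∎

## VI. Discussion

In the range of dimensions studied here, the quantum capacity of a typical channel underestimates its usefulness by a constant factor. The missing rate can be unlocked by copies of a second typical channel that is unrelated to the first.

The usual converse methods cannot give (4). The reverse coherent information of $\mathcal N$ is at least $\log(a/k)=L-O(1)$, which rules out bounds that also hold with two-way communication. By (10), bounds that hold with symmetric side channels cannot go below $(t-o(1))L$.

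Nor can bounds on the private capacity. Measuring $R$ in the computational basis in Section IV gives a variable whose Holevo information is at least $tL-O(1)$ for Bob. For the environment it is at most $I(R;E)=H(R)-I_1=O(\log L)$. Thus (4) also shows that the private capacity of these channels typically exceeds their quantum capacity by $\Omega(\log b)$.

The result has limits. The two random channels have different shapes. The gaps of order $\log b$ require a block of copies of $\mathcal M$, and the gap we prove for one copy is only of order $\log b/\log^2k$. We do not know whether the padding in (3) can be removed, or whether the private and classical capacities are typically non-additive. It also remains to locate $\mathcal Q(\mathcal N)/\log b$ asymptotically within the interval $[2t-1,\,t-c_0]$.

## Supplemental Material

### A. Justification of Lemma 1

Let $H$ be a GUE matrix on $BE$ with entries of variance $1/(bk)$. We may take $P$ to be the projector onto its top $a$ eigenvectors. By unitary invariance,
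$$\mathbb E[H|P]=\gamma\Big(P-\frac a{bk}\Big),$$
where $\gamma$ is the expected difference between the averages of the top $a$ eigenvalues and of the remaining ones. By the semicircle law, $\gamma$ is bounded away from zero.

Replacing $a/(bk)$ by $t$ is negligible in both seminorms, since $\|\mathbb 1\|_*\le\sqrt b$. By the inequalities of Jensen and Markov, it suffices to show that $\mathbb E\|H^\Gamma\|$ and $\mathbb E\|H\|_*$ are bounded. The first is bounded because $H^\Gamma$ is again a GUE matrix.

For the second, write $H=(X+X^\dagger)/\sqrt2$ with $X=b^{-1/2}\sum_{ij}|i\rangle\langle j|\otimes Y_{ij}$. The $Y_{ij}$ are independent $k\times k$ matrices of independent complex Gaussians of variance $1/k$. Then
$$\|\Omega^{1/2}X\Omega^{1/2}\|_2^2=\frac1b\sum_{ij}\mathrm{tr}[\Omega Y_{ij}\Omega Y_{ij}^\dagger].$$
Since $\mathbb E\,Y\Omega Y^\dagger=\mathbb 1\otimes\mathrm{tr}_E\Omega/k$, we obtain
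$$\|X\|_*^2\le1+\frac1b\Big\|\sum_{ij}\big(Y_{ij}\otimes\bar Y_{ij}-\mathbb E\,Y_{ij}\otimes\bar Y_{ij}\big)\Big\|.$$

The last norm has expectation $O(b)$. This is Pisier's expander estimate [18], and we recall its proof. Symmetrize with independent copies $Y'_{ij}$ and rotate each pair $(Y_{ij},Y'_{ij})$ by $45^\circ$. This bounds the expectation by $2\,\mathbb E\|\sum Y_{ij}\otimes Y'_{ij}\|$. By Wick's formula, each mixed trace moment lies between zero and the corresponding moment of a single matrix $Y$. Hence
$$\mathbb E\,\mathrm{tr}\Big|\sum Y_{ij}\otimes Y'_{ij}\Big|^{2k}\le\mathbb E\,\mathrm{tr}|Y|^{2k}\cdot\mathbb E\,\mathrm{tr}\Big|\sum Y_{ij}\Big|^{2k}=b^{2k}\big(\mathbb E\,\mathrm{tr}|Y|^{2k}\big)^2.$$
Gaussian concentration gives $(\mathbb E\,\mathrm{tr}|Y|^{2k})^{1/(2k)}=O(1)$. ∎

### B. Justification of Lemma 2

We use two cases of the one-shot decoupling theorem [19]. Suppose that $\rho_{XY'}\le\alpha\mathbb 1\otimes\omega_{Y'}$ for states $\rho,\omega$, and apply a Haar-random unitary to $X=X'X''$.

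- If $X''$ is discarded, the mean trace-norm distance from $\pi_{X'}\otimes\rho_{Y'}$ is at most $\sqrt{\alpha|X'|/|X''|}$.
- If $X''$ is measured and the outcome kept, the mean distance from $\pi_{X'X''}\otimes\rho_{Y'}$ is at most $\sqrt{\alpha|X'|}$.

**(a)** Let $g=\sum_x|x\rangle|g_x\rangle$ be a vector on $XY'$, and let $y$ be a unit vector on $Y$. By Cauchy–Schwarz,
$$|\langle g,y|S|\psi\rangle|^2\le\sum_x\|S|x,y\rangle\|^2\,\sum_x\langle g_x|\psi_{Y'}|g_x\rangle\le\alpha\langle g|\mathbb 1\otimes\psi_{Y'}|g\rangle.$$
Now maximize over $y$.

**(b)** Let $\Pi_i$, $\Sigma_i$ and $\Sigma_i'$ be the spectral projectors of $\psi_Y$, $\psi_{XY}$ and $\psi_{Y'}$ for the interval $(e^{-i-1},e^{-i}]$. Put
$$W=\sum_{i-j>r-1}\Pi_i\Sigma_j .$$
Since $\Sigma_j\psi=\Sigma'_j\psi$, the vector $W\psi$ is an orthogonal projection of $\psi$. The event $h_{X\rangle Y}\ge r$ implies $i-j>r-1$, so $f':=\|W\psi\|^2\ge f$.

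We have $\mathrm{tr}_X\Sigma_j\le e^{j+1}\psi_Y$. For a unit vector $y$, it follows that
$$\langle y|\mathrm{tr}_XWW^\dagger|y\rangle\le\sum_{i-j>r-1}e^{j+1-i}\|\Pi_iy\|^2\le12e^{-r}.$$
Let $S$ project onto the eigenvalues of $WW^\dagger$ above $\epsilon^2$. Then $S$ is a $(12e^{-r}/\epsilon^2)$-test, and $\|(\mathbb 1-S)W\|\le\epsilon$. Therefore
$$f'=\langle\psi|W|\psi\rangle\le\|S\psi\|\sqrt{f'}+\epsilon\le\tfrac12(\|S\psi\|^2+f')+\epsilon.$$

**(c)** Since $\psi_{XY}\le|X|\,\mathbb 1\otimes\psi_Y$, an $\alpha$-test accepts with probability at most $|X|\alpha$. Apply (b) with $\epsilon=e^{-x/3}$.

**(d)** Apply (b) with $\epsilon=(De^{-r})^{1/4}$. If $\|S\psi\|^2\le\epsilon$, then $f\le3\epsilon$ and there is nothing to prove. Otherwise let $u$ be the normalization of $S\psi$. By (a),
$$u_{XY'}\le(12\epsilon/D)\,\mathbb 1\otimes\psi_{Y'}.$$

Embed $X$ in $X'X''$ with $|X'|=D$, and use the second case of decoupling. For some unitary, the states of $X'Y'$ conditioned on the outcome are on average within $\eta=2\sqrt{12\epsilon}$ of $\pi\otimes u_{Y'}$. Uhlmann's theorem gives decoders on $Y$ that achieve average fidelity at least $1-\eta$ on $u$.

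The fidelity achieved by this protocol is the expectation of an operator $0\le\Theta\le\mathbb 1$. On $\psi$ it satisfies
$$\sqrt{\langle\psi|\Theta|\psi\rangle}\ge|\langle\psi|\Theta|u\rangle|\ge\|S\psi\|-\sqrt\eta .$$
The claim follows from (b). ∎

### C. Justification of Lemma 3

Write the isometry of $\mathcal M$ as $|i\rangle\mapsto d^{-1/2}\sum_{xy}(G_i)_{xy}|x\rangle_B|y\rangle_E$ for $i=1,2$. The pair $(G_1,G_2)$ is obtained by Gram–Schmidt orthonormalization of two Gaussian matrices, with coefficient matrix tending to the identity. Hence $\|G_i\|\le3$ with probability tending to one, and the normalized trace moments converge in probability to those of a free circular pair [20]. The transposed pair has the same distribution.

*The capacity.* Let $\rho_{AF}=\sum_{ij}|i\rangle\langle j|\otimes\rho_{ij}$ be any input, with $F$ restricted to its support. Put
$$\Xi=d\,\rho_{BF}=\sum_{ij}G_iG_j^\dagger\otimes\rho_{ij},\qquad\Sigma=36\,\mathbb 1\otimes\rho_F.$$
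Since $\rho_{AF}\le2\,\mathbb 1\otimes\rho_F$, we have $\Xi\le\Sigma$. Expand $\mathrm{tr}\log(\Sigma+x)-\mathrm{tr}\log(\Xi+x)$ in powers of $\Sigma-\Xi$, subtract the linear term, and integrate over $x\geq 0$. This gives
$$\log d-H(B|F)+35-\log36=\sum_{q\ge2}\frac1{qd}\int_0^\infty\mathrm{tr}\big[\big((\Sigma-\Xi)(\Sigma+x)^{-1}\big)^q\big]dx.$$
The $q$-th term lies between $0$ and $36/(q(q-1))$, so the series converges uniformly in the input and in $|F|$.

We can write $\rho_{ij}=\rho_F^{1/2}y_{ij}\rho_F^{1/2}$ with $\|y_{ij}\|\le1$. The $q$-th term is therefore a linear combination of $5^q$ normalized traces of words in the matrices $36\,\mathbb 1$ and $G_iG_j^\dagger$. By Hölder's inequality, each coefficient has modulus at most
$$\int_0^\infty\mathrm{tr}\big[\rho_F^q(36\rho_F+x)^{-q}\big]dx\le1.$$

The expansion of $H(E|F)$ has the same coefficients, with $G_i^T$ in place of $G_i$. Thus $\sup_{\rho_{AF}}|H(BF)-H(EF)|\to0$ in probability. This supremum bounds $\mathcal Q(\mathcal M)$, because
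$$H(B^n)-H(E^n)=\sum_j[H(B_jF_j)-H(E_jF_j)],\qquad F_j=B_{<j}E_{>j}.$$

*The fluctuations.* For the maximally entangled input, put $(x,y)=(d\lambda,d\mu)$, so that $h_{R\rangle B}=\log(y/x)$. Let $S=\frac12\sum_i G_iG_i^\dagger$ and $S'=\frac12\sum_i G_i^\dagger G_i$. Then
$$\mathbb E\,x^jy^l=\frac1{2d}\sum_i\mathrm{tr}[G_i^\dagger S^jG_iS'^{\,l}].$$
These moments converge and the supports are bounded, so the law of $(x,y)$ converges to a deterministic limit. The limit is invariant under $x\leftrightarrow y$, since Haar measure is invariant under $B\leftrightarrow E$.

Its marginals are supported in the Marchenko–Pastur interval $[(1-2^{-1/2})^2,(1+2^{-1/2})^2]$. Hence $\log(y/x)$ has a bounded symmetric limit law. Counting non-crossing pairings gives
$$\mathbb E\,x^2=\mathbb E\,y^2=\frac{11}4,\qquad\mathbb E\,xy=\frac{4+2+8+4+2}8=\frac52$$
in the limit. Thus $\mathbb E(x-y)^2=1/2$, and the limit law of $h_{R\rangle B}$ has positive variance. ∎
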